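# A SHORT PROOF OF THE BIAS AND VARIANCE EXPANSIONS FOR LOCAL LINEAR SMOOTHERS WITH ASYMMETRIC KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the expansions of Chen (2002) for the unconditional bias and variance of the local linear smoother with beta or gamma kernels. For beta kernels the original assumptions suffice. For gamma kernels those assumptions cannot be met by any design density. We assume instead that the density is positive where the curve is estimated, that it has an exponential moment, and that the curve grows at most exponentially. The published formulae are confirmed at interior points. They are false at boundary points, and the same proof gives the correct constants there.

*Key words and phrases:* Beta kernels, boundary bias, gamma kernels, local linear smoother, negative moments, unconditional variance.

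## 1. Introduction

The bias and variance of a local linear smoother, conditional on the design, are well understood; see Fan and Gijbels (1992) and Ruppert and Wand (1994). Unconditional moments are harder, because the denominator of the smoother can be arbitrarily small. Fan (1993) avoided the difficulty by adding $n^{-2}$ to the denominator. Seifert and Gasser (1996) showed that the variance can be infinite for compact kernels, and Cheng *et al.* (1997) studied infinitely supported kernels as a remedy.

Chen (2002) proposed beta and gamma kernels, and stated unconditional expansions for the unmodified smoother as his Theorem 1. His derivation expands the means and covariances of the kernel sums, linearizes their ratio, and imports estimates for the squared kernel from earlier papers. Genest and Ouimet (2025) gave a matrix derivation for Dirichlet kernels, based on expansions in probability. Neither argument bounds the contribution of the designs with a small denominator, which is needed before expectations can be taken. The recent version of Somé and Dimzouré (2026) is conditional on the design.

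In this paper we rescale the design about the point of estimation. The conditional bias and variance then become two fixed rational functions of a vector of sample means, and it is enough to evaluate these functions at the limit of that vector. No covariance between kernel sums is computed, the design density is not expanded, and Stirling's formula is not used. One argument covers both kernels, in the interior and at the boundary. Small denominators are handled by bounding a sum from below by a geometric mean of independent terms. Beyond calculus and the Cauchy–Schwarz inequality, the only tool is Bernstein's inequality.

The published theorem cannot be proved exactly as printed, for two reasons. Its constants are wrong at boundary points, as an example in Section 3 shows. Its gamma case requires a probability density bounded away from zero on $[0,\infty)$, and so is vacuous. Theorem 1 below repairs both defects and contains the printed formulae at all interior points.

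Several ingredients are classical. The boundary constants have the equivalent kernel form of Fan and Gijbels (1992) and Jones (1993), evaluated here for a gamma density. The differential equation for the kernels is Pearson's. Finding the moments of a smooth function of means by discarding an unlikely event goes back at least to Cramér (1946). The expression of the denominator as a sum over pairs is (5.1) of Chen (2002), and the use of disjoint pairs to gain independence is in the spirit of Hoeffding (1963). Mourtada (2022) treats the related problem of negative moments in ordinary least squares.

Section 2 defines the smoother and states the theorem. Sections 3 and 4 specialize it to beta and gamma kernels. Section 5 bounds the denominator and shows that the tail conditions cannot be omitted. The theorem is proved in the Appendix, using only Lemma 1 of Section 5.

## 2. The smoother and its bias and variance

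Let $X_1,\ldots,X_n$ be independent with density $f$ on $\mathcal S$, where $\mathcal S=[0,1]$ or $[0,\infty)$, and let

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\ldots,n.$$

Given the design, the $\epsilon_i$ are uncorrelated with mean zero and variances $\sigma^2(X_i)$. For $x\in\mathcal S$ and $b>0$, the kernel $K=K_{x,b}$ is the probability density on $\mathcal S$ proportional to

$$t^{x/b}(1-t)^{(1-x)/b}\quad\text{if }\mathcal S=[0,1],\qquad\qquad t^{x/b}e^{-t/b}\quad\text{if }\mathcal S=[0,\infty),$$

with $0^0=1$. Put $v(t)=t(1-t)$ in the first case and $v(t)=t$ in the second. The two quantities appearing in Chen's theorem are

$$p_2(x)=\int (t-x)^2K(t)\,dt\qquad\text{and}\qquad A_b(x)=\int K^2(t)\,dt.$$

Write $K_i=K(X_i)$. The least squares line with weights $K_i$ takes at $x$ the value $\hat m(x)=\sum_i\ell_iY_i$, where

$$\ell_i=\frac{K_i}{\Delta}\sum_{j}K_j(X_j-x)(X_j-X_i),\qquad \Delta=\sum_{i<j}K_iK_j(X_i-X_j)^2. \tag{2.1}$$

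For $n\ge2$ we have $\Delta>0$ almost surely. Pairing the terms $(i,j)$ and $(j,i)$ gives

$$\sum_i\ell_i=1,\qquad \sum_i\ell_i(X_i-x)=0. \tag{2.2}$$

Let $J$ be a compact subset of $\mathcal S$. We assume that

$$\begin{cases}
\text{(i) } m^{(2)} \text{ is continuous, and } f \text{ and } \sigma^2 \text{ are bounded and continuous, on } \mathcal S;\\
\text{(ii) } f>0 \text{ on } J;\\
\text{(iii) } b\to0 \text{ and } nb^2\to\infty \text{ as } n\to\infty;\\
\text{(iv) if } \mathcal S=[0,\infty), \text{ then } Ee^{aX_1}<\infty \text{ and } |m(t)|\le a'e^{a't} \text{ for some } a,a'>0.
\end{cases}\tag{2.3}$$

For beta kernels, the conditions of Chen (2002) imply (2.3) with $J=[0,1]$.

**THEOREM 1.** *Under (2.3), for all large $n$ the smoother $\hat m(x)$ has a finite second moment at every $x\in J$. Uniformly in $x\in J$,*

$$\operatorname{Bias}\{\hat m(x)\}=\frac{v(x)-2b}{v(x)+2b}\cdot\frac12m^{(2)}(x)p_2(x)+o\{p_2(x)\}, \tag{2.4}$$

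$$\operatorname{Var}\{\hat m(x)\}=\frac{2v(x)+5b}{2v(x)+2b}\cdot\frac{A_b(x)\sigma^2(x)}{nf(x)}+o\{n^{-1}A_b(x)\}. \tag{2.5}$$

*Remark.* Chen calls $x=x_n$ interior when $v(x)/b\to\infty$. This includes every fixed $x$ other than an endpoint of $\mathcal S$. At interior points the two leading fractions tend to one, so that

$$\operatorname{Bias}\{\hat m(x)\}=\tfrac12m^{(2)}(x)p_2(x)+o\{p_2(x)\},\qquad 
\operatorname{Var}\{\hat m(x)\}=\frac{A_b(x)\sigma^2(x)}{nf(x)}+o\{n^{-1}A_b(x)\}. \tag{2.6}$$

This is the published statement, except that its additional bias remainder $O\{n^{-1}A_b(x)\}$ is not needed.

## 3. Consequences for beta kernels

Let $\mathcal S=J=[0,1]$. The behaviour of $p_2$ and $A_b$ is a by-product of the proof; see (A.3). At interior points, $p_2(x)\sim bv(x)$ and $A_b(x)\sim\{4\pi bv(x)\}^{-1/2}$. At boundary points, where $v(x)/b\to\kappa<\infty$, Theorem 1 and (A.3) give

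$$\operatorname{Bias}\{\hat m(x)\}=\tfrac12(\kappa-2)m^{(2)}(x)b^2+o(b^2), \tag{3.1}$$

$$\operatorname{Var}\{\hat m(x)\}=\frac{2\kappa+5}{2\kappa+2}\cdot\frac{\Gamma(2\kappa+1)}{2^{2\kappa+1}\Gamma^2(\kappa+1)}\cdot\frac{\sigma^2(x)}{nbf(x)}+o\{(nb)^{-1}\}. \tag{3.2}$$

The formulae in Chen (2002) have $\kappa+2$ in place of $\kappa-2$, and lack the first factor of (3.2). So does the one-dimensional case of Proposition 1 of Genest and Ouimet (2025).

For a counterexample to the printed theorem, take $f=\sigma^2=1$, $m(t)=t^2$, $b=n^{-1/5}$ and $x=0$. All of its hypotheses hold, and $n^{-1}A_b(0)=o(b^2)$. It asserts a bias asymptotic to $2b^2$ and a variance asymptotic to $1/(2nb)$. The true values are asymptotic to $-2b^2$ and $5/(4nb)$. The discrepancy comes from neglecting the first moment of the kernel about $x$, whose square has the same order as $p_2(x)$ at the boundary.

The published mean integrated square error is unaffected. By (A.3), $p_2(x)$ is uniformly $O(b)$ and $b^{1/2}A_b(x)$ is uniformly $O\{v(x)^{-1/2}\}$. Theorem 1 and dominated convergence therefore give

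$$MISE(\hat m)=\frac{b^2}{4}\int_0^1\{v(x)m^{(2)}(x)\}^2dx+\frac{1}{n\sqrt{4\pi b}}\int_0^1\frac{\sigma^2(x)}{\sqrt{v(x)}\,f(x)}\,dx+o(b^2+n^{-1}b^{-1/2}).$$

## 4. Consequences for gamma kernels

When $\mathcal S=[0,\infty)$, no density satisfies the condition $f\ge f_c>0$ of Chen (2002), and (ii) is its local substitute. Under (2.3), the formulae (2.6), (3.1) and (3.2) hold for points of $J$, with $v(x)=x$. In particular, at a fixed $x>0$ with $f(x)>0$,

$$\operatorname{Bias}\{\hat m(x)\}=\tfrac12xm^{(2)}(x)b+o(b),\qquad \operatorname{Var}\{\hat m(x)\}=\frac{\sigma^2(x)}{n\sqrt{4\pi bx}\,f(x)}+o(n^{-1}b^{-1/2}).$$

Condition (iv) has no counterpart in the original theorem. Proposition 1 below shows that if either half of it is removed, the moments being expanded need not be finite.

## 5. Finite sample moments

A crude bound on the denominator is all that Theorem 1 requires. From here on, $c$ and $C$ denote positive constants that may change from line to line.

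**LEMMA 1.** *Let $f$ be bounded and, if $\mathcal S=[0,\infty)$, let $Ee^{aX_1}<\infty$ for some $a>0$. For each $p>0$ there is a constant $C=C(p,f,J)$ such that*

$$E\Delta^{-p}\le e^{C/b}\qquad\text{whenever } x\in J,\ b\le\tfrac12 \text{ and } nb\ge C.$$

PROOF. We first find a function $w\le1$, free of $x$ and $b$, with $K^b\ge w$. The normalizing integral of the beta kernel is at most one, so $w(t)=t(1-t)$ will do. For the gamma kernel, let $J\subset[0,L]$, and choose $c_L\ge1$ such that $t^xe^{-t/2}\le c_L$ for $t\ge0$ and $x\in J$. The normalizing integral is then at most $2bc_L^{1/b}\le c_L^{1/b}$, so we may take $w(t)=c_L^{-1}\min(t,1)^Le^{-t}$. In both cases $Ew(X_1)^{-2\theta}<\infty$ for some $\theta\in(0,1/4]$.

Let $Z_j=K_{2j-1}K_{2j}(X_{2j-1}-X_{2j})^2$. For $0<s\le\theta b$,

$$Z_1^{-s}\le\{w(X_1)w(X_2)\}^{-\theta}\,(1+|X_1-X_2|^{-1/4}).$$

As $f$ is bounded, both factors on the right are square integrable. Hence $EZ_1^{-s}\le C_1$, with $C_1$ free of $s$, $x$ and $b$.

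Put $M=\lceil p/(\theta b)\rceil$, so that $2M\le n$ once $nb$ exceeds a constant. The independent variables $Z_1,\ldots,Z_M$ are among the terms of $\Delta$, so $\Delta\ge(Z_1\cdots Z_M)^{1/M}$. Therefore

$$E\Delta^{-p}\le(EZ_1^{-p/M})^M\le C_1^M\le e^{C/b}.\qquad\square$$

The next result is not used in the proof of the theorem.

**PROPOSITION 1.** *Let $\mathcal S=[0,\infty)$ and $\sigma^2=1$, and fix $n\ge3$, $b>0$ and $x\ge0$.*

*(a) If $f(t)=(1+t)^{-2}$ and $m=0$, then $E\hat m(x)^2=\infty$.*

*(b) If $f(t)=e^{-t}$ and $m(t)=\exp(t^2)$, then $E|\hat m(x)|=\infty$.*

PROOF. Constants here may depend on $n$, $b$ and $x$.

(a) For small $\delta>0$, consider the event that $X_1\in[x+1,x+2]$, $X_2-X_1\in[\delta,2\delta]$, and $X_j\ge4b\log(1/\delta)$ for all $j\ge3$. Its probability is at least $c\delta\{\log(1/\delta)\}^{2-n}$. Since $(1+t)^2K(t)\le Ce^{-t/(2b)}$, we have $\Delta\le C\delta^2$ on this event. All terms in the numerator of $\ell_1$ in (2.1) are nonnegative, and the term $j=2$ is at least $c\delta$. Thus

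$$E\hat m(x)^2\ge E\ell_1^2\ge c\delta^{-1}\{\log(1/\delta)\}^{2-n},$$

which tends to infinity as $\delta\to0$.

(b) Confine $X_1,\ldots,X_{n-1}$ to fixed disjoint closed subintervals of $[x+1,x+2]$ of positive length, and let $X_n=t\ge x+3$. Then $c\le\Delta\le C$, the weights $\ell_1,\ldots,\ell_{n-1}$ are bounded, and $|\ell_n|\ge cK(t)$. The conditional mean of $\hat m(x)$ thus has modulus at least $cK(t)\exp(t^2)-C$, which is not integrable against $e^{-t}$. $\square$

## Appendix

PROOF OF THEOREM 1. Put $h^2=b\{v(x)+b\}$. For large $n$ we have $n^{-1/2}\le b\le h\le1$.

If the theorem failed, it would fail along a subsequence of sample sizes and points $x=x_n\in J$. By compactness, it is therefore enough to prove it when

$$x\to x_0\in J\qquad\text{and}\qquad b/h\to\lambda\in[0,1].$$

Interior points correspond to $\lambda=0$. If $\lambda>0$, then $x_0$ is an endpoint of $\mathcal S$. Reflecting $[0,1]$ if necessary, we may then assume that $x_0=0$, so that $x/b\to\kappa=\lambda^{-2}-1$. All bounds below are for large $n$.

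*Step 1. The rescaled kernel.* Let $k_n(u)=hK(x+hu)$, which is zero when $x+hu\notin\mathcal S$. Let $k$ be the $N(0,1)$ density if $\lambda=0$. If $\lambda>0$, let $k$ be the density of $\lambda(G-\kappa)$, where $G$ is Gamma$(\kappa+1,1)$. We claim that

$$k_n(u)\le Ce^{-|u|/2}\qquad\text{and}\qquad k_n\to k\ \text{ almost everywhere}. \tag{A.1}$$

Both kernels satisfy $(\log K)'(t)=(x-t)/\{bv(t)\}$. Hence, for $x+hu$ in the interior of $\mathcal S$,

$$\frac{k_n(u)}{k_n(0)}=\exp\Big\{-\int_0^u\frac{s\,ds}{q_n(s)}\Big\},\qquad q_n(s)=\frac{b\,v(x+hs)}{h^2}. \tag{A.2}$$

Since $|v'|\le1$, we have $|q_n(s)-(1-b^2/h^2)|\le|s|b/h$. In particular $q_n(s)\le1+|s|$, so the ratio in (A.2) is at most $(1+|u|)e^{-|u|}$.

Suppose $\lambda=0$. The distance from $x$ to the boundary is at least $v(x)$, and $v(x)/h=h/b-b/h\to\infty$. Also $q_n\to1$ uniformly on bounded sets. So the ratio tends to $e^{-u^2/2}$.

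Suppose $\lambda>0$. Then $(x+hu)/b\to y=\kappa+u/\lambda$. Directly from the definition of $K$, the ratio tends to $y^\kappa e^{-y}/(\kappa^\kappa e^{-\kappa})$ if $y>0$, and to zero if $y<0$.

In both cases $k_n/k_n(0)\to k/k(0)$ almost everywhere. Integrating, by dominated convergence, gives $k_n(0)\to k(0)$, and (A.1) follows. With $\mu_l=\int u^lk(u)\,du$, (A.1) yields

$$h^{-2}p_2(x)\to\mu_2,\qquad hA_b(x)\to\int k^2. \tag{A.3}$$

*Step 2. Reduction to sample means.* Let $U_i=(X_i-x)/h$ and

$$r_n(u)=h^{-2}\{m(x+hu)-m(x)-hu\,m^{(1)}(x)\}.$$

By Taylor's theorem, $r_n(u)\to\frac12m^{(2)}(x_0)u^2$. Moreover $|r_n(u)|\le Cu^2e^{Ch|u|}$, by Taylor's theorem when $|hu|\le1$ and by (iv) otherwise. Define

$$S_l=\frac1{nh}\sum_iU_i^lk_n(U_i),\quad T_l=\frac1{nh}\sum_iU_i^lk_n(U_i)r_n(U_i),\quad W_l=\frac1{nh}\sum_iU_i^lk_n^2(U_i)\sigma^2(X_i),$$

and $Q=(S_0,S_1,S_2,T_0,T_1,W_0,W_1,W_2)$. Put $D=S_0S_2-S_1^2=\Delta/(nh)^2$. Then (2.1) reads $\ell_i=k_n(U_i)(S_2-S_1U_i)/(nhD)$. Using (2.2), we obtain the exact identities

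$$E\{\hat m(x)\mid X_1,\ldots,X_n\}=m(x)+h^2\Phi(Q),\qquad \operatorname{Var}\{\hat m(x)\mid X_1,\ldots,X_n\}=\frac{\Psi(Q)}{nh}, \tag{A.4}$$

where

$$\Phi(Q)=\frac{S_2T_0-S_1T_1}{D},\qquad \Psi(Q)=\frac{S_2^2W_0-2S_1S_2W_1+S_1^2W_2}{D^2}.$$

Each coordinate of $Q$ is the mean of $n$ independent variables $h^{-1}g_n(U_i)$, where $|g_n(u)|\le Ce^{-|u|/4}$ by (A.1). The density of $U_i$ is $hf(x+hu)\le Ch$. So each of these variables is bounded by $C/h$ and has second moment at most $C/h$. Consequently, for every fixed $\eta>0$,

$$|Q|\le C/h,\qquad E|Q-EQ|^2\le\frac C{nh},\qquad P(|Q-EQ|>\eta)\le Ce^{-cnh}. \tag{A.5}$$

The last bound is Bernstein's inequality, applied to each coordinate: a mean of $n$ independent centred variables, bounded by $B$ and with variances at most $s^2$, exceeds $\eta$ in modulus with probability at most $2\exp\{-n\eta^2/(2s^2+2B\eta/3)\}$ (Boucheron *et al.* (2013), Chapter 2).

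By dominated convergence, $EQ$ tends to the vector $\tau$ whose $S_l$, $T_l$ and $W_l$ coordinates are

$$f(x_0)\mu_l,\qquad \tfrac12f(x_0)m^{(2)}(x_0)\mu_{l+2},\qquad f(x_0)\sigma^2(x_0)\int u^lk^2(u)\,du.$$

The density $k$ has variance one, so $D$ takes the value $f^2(x_0)>0$ at $\tau$.

*Step 3. Taking expectations.* Let $F$ be either $\Phi$ or $\Psi$. We show that

$$E\{F(Q)-F(EQ)\}^2=O\{(nh)^{-1}\}. \tag{A.6}$$

Choose $\eta$ so that $D>0$ on the closed ball of radius $2\eta$ about $\tau$. The rational function $F$ is Lipschitz on this ball. By (A.5), the event $|Q-EQ|\le\eta$ therefore contributes $O\{(nh)^{-1}\}$ to (A.6).

For the complementary event, note that

$$|F(Q)|\le Ch^{-3}(1+D^{-2})\le Cn^6(1+\Delta^{-2}).$$

Lemma 1 with $p=8$ gives $EF^4(Q)\le Cn^{24}e^{C/b}$. By the Cauchy–Schwarz inequality and (A.5), this event contributes at most

$$Cn^{12}\exp(C/b-cnh).$$

Now $nh\ge nb$, and the assumption $nb^2\to\infty$ makes both $1/b$ and $\log n$ of smaller order than $nb$. So the last display is $O(e^{-cnh/2})$, and (A.6) is proved.

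It follows that $EF(Q)\to F(\tau)$ and $\operatorname{Var}\Phi(Q)=O\{(nh)^{-1}\}$. By (A.4) and the law of total variance, $\hat m(x)$ has a finite second moment and

$$\operatorname{Bias}\{\hat m(x)\}=h^2\{\Phi(\tau)+o(1)\},\qquad \operatorname{Var}\{\hat m(x)\}=\frac{\Psi(\tau)+o(1)+O(h^4)}{nh}. \tag{A.7}$$

*Step 4. The constants.* The density $k$ has mean $\lambda$, variance one and third central moment $2\lambda$. Hence

$$\mu_1=\lambda,\qquad\mu_2=1+\lambda^2,\qquad\mu_3=5\lambda+\lambda^3.$$

The density $k^2/\int k^2$ is $N(0,1/2)$ if $\lambda=0$. If $\lambda>0$, it is the density of $\lambda(G'/2-\kappa)$, where $G'$ is Gamma$(2\kappa+1,1)$. In both cases it has mean $\lambda/2$ and second moment $1/2$. Therefore

$$\Phi(\tau)=\tfrac12m^{(2)}(x_0)(\mu_2^2-\mu_1\mu_3)=\tfrac12m^{(2)}(x_0)(1-3\lambda^2),$$

$$\Psi(\tau)=\frac{\sigma^2(x_0)}{f(x_0)}\int(\mu_2-\mu_1u)^2k^2(u)\,du=\frac{\sigma^2(x_0)}{f(x_0)}\Big(1+\frac32\lambda^2\Big)\int k^2.$$

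Finally, since $b/\{v(x)+b\}\to\lambda^2$,

$$\frac{v(x)-2b}{v(x)+2b}\to\frac{1-3\lambda^2}{1+\lambda^2},\qquad\frac{2v(x)+5b}{2v(x)+2b}\to1+\frac32\lambda^2.$$

Together with (A.3), these limits turn (A.7) into (2.4) and (2.5). $\square$

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, Oxford.

Chen, S. X. (2002). Local linear smoothers using asymmetric kernels, *Ann. Inst. Statist. Math.*, **54**, 312–323.

Cheng, M.-Y., Hall, P. and Titterington, D. M. (1997). On the shrinkage of local linear curve estimators, *Statist. Comput.*, **7**, 11–17.

Cramér, H. (1946). *Mathematical Methods of Statistics*, Princeton University Press, Princeton.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies, *Ann. Statist.*, **21**, 196–216.

Fan, J. and Gijbels, I. (1992). Variable bandwidth and local linear regression smoothers, *Ann. Statist.*, **20**, 2008–2036.

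Genest, C. and Ouimet, F. (2025). Local linear smoothing for regression surfaces on the simplex using Dirichlet kernels, arXiv:2408.07209.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58**, 13–30.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation, *Statist. Comput.*, **3**, 135–146.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, *Ann. Statist.*, **50**, 2157–2178.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression, *Ann. Statist.*, **22**, 1346–1370.

Seifert, B. and Gasser, Th. (1996). Finite sample variance of local polynomials: Analysis and solutions, *J. Amer. Statist. Assoc.*, **91**, 267–275.

Somé, S. M. and Dimzouré, I. (2026). Model-assisted estimation of the finite population mean via local linear regression with associated kernels, arXiv:2610.40163.
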